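\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\avg}[2]{\langle #1,#2\rangle}

\title{Optimal Markov Persuasion via a Vanishing Cost of Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who has only a limited set of experiments may gain by running several
of them in sequence, but the supremum of the sender's utility need not be
attained. Suppose that there are finitely many world states, that the feasible
experiments form a closed set with bounded support size, and that the sender's
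utility is upper semicontinuous and lies between two positive constants. Ni,
Shen and Tang proved that the supremum is then attained exactly when it can be
approached by finite designs that terminate at a uniform rate, and that in this
case a Markov design attains it. Their proof constructs a limit of infinite
trees and then invokes a theorem on memoryless strategies in countable Markov
decision processes.

We give a short, self-contained proof that uses neither step. We charge the
sender a slowly growing cost of delay and let its weight tend to zero. At each
belief, a limit of first experiments defines the Markov rule, and a single
inequality shows that this rule loses no value and terminates. The bound on the
support size is not needed, as long as every support is finite.
\end{abstract}

\section{Introduction}

In Bayesian persuasion \citep{KG}, a sender commits to an experiment about an
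unknown world state, and a receiver acts on the resulting belief. When all
experiments are available, one is enough. When only some are available, the
sender may do better by running them one after another, choosing each in light
of the earlier outcomes.

\citet{NST} model this situation with no limit on the number of experiments,
the sender being paid only when experimentation ends. Their Theorem~3 answers
two questions:
\begin{itemize}
\item When is the supremum of the sender's utility attained?
\item Can it then be attained by a \emph{Markov} rule, which looks only at the
current belief?
\end{itemize}
Take a closed feasible set with bounded support size, and an upper
semicontinuous utility lying between two positive constants. Then the supremum
is attained if and only if it can be approached with uniformly small
probabilities of long delays, and the answer to the second question is yes.

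The original proof enlarges the class of designs to randomized ``$h$-branching''
trees. It extracts a limiting tree through infinitely many nested subsequences,
and checks that this tree is consistent, terminates and is optimal. The tree
then defines a countable Markov decision process (MDP), and the Markov rule
comes from a cited theorem on memoryless strategies.

We construct the Markov rule directly. The obstacle is that a sender who never
loses continuation value may still experiment forever. To prevent this, we fix
an unbounded cost of delay that grows slowly enough for the given approximating
designs to have bounded expected cost. Let $L(p)$ be the least expected cost at
which the supremum can be approached from belief $p$. Wherever $L$ is finite
and stopping is not optimal, we find an experiment that preserves the value and
lowers $L$ in expectation by an amount depending only on $L(p)$
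(Lemma~\ref{lem-step}). Always taking such an experiment is optimal
(Lemma~\ref{lem-verify}). This proves the theorem of Ni, Shen and Tang, stated
below as Theorem~\ref{thm-main}. Beyond elementary analysis and probability, we
use only the compactness of the space of probability measures on a simplex and
the portmanteau theorem. A short variant of the argument shows that an optimal
design, if there is one, can be made Markov even when the feasible set is not
closed (Theorem~\ref{thm-any}).

\section{Related works}

The model and Theorem~\ref{thm-main} are due to \citet{NST}. We keep three
elementary parts of their reasoning and prove them again: the necessity of
uniform termination, the semicontinuity of finite-horizon values (compare their
Lemma~6), and the optimality of a rule that preserves the value and terminates
(their Lemma~7). The last of these goes back to the thrifty and equalizing
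strategies of \citet{DS}, in whose language the model is a leavable gambling
problem.

The passage from optimal to stationary optimal strategies is classical
\citep{Ornstein,Blackwell70,Orkin}, and Theorem~\ref{thm-any} is in substance a
case of it. Modern accounts for countable MDPs are given by \citet{KMSW,KMST}.
Ornstein's method fixes the strategy on larger and larger sets of states, in
infinitely many rounds, and controls the loss in each round. We use none of
these results, and our choices at different beliefs need no coordination.
Selecting a good stationary strategy by a small penalty on delay is also an old
idea; see the vanishing discount of \citet{Blackwell62} and the leaky games of
\citet{KMST24}.

Our termination argument is a drift argument in the tradition of
\citet{Foster}. Letting the guaranteed progress be a nonincreasing function of
the Lyapunov function is an idea found in \citet{MMKK}. Converse constructions
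of such functions are given by \citet{MSZ} and \citet{MS}, and \citet{TT}
relate drift conditions to moments of hitting times. Expressing tightness as a
bound on the mean of an unbounded function is standard \citep{MT}. What we add
is the choice of a Lyapunov function, a limit of penalized values, that yields
the existence of an optimum and its Markov form together.

\section{Preliminary}

Let $\Omega$ be a finite set of world states, $\Delta(\Omega)$ the simplex of
beliefs, and $\mu\in\Delta(\Omega)$ the prior.

\subsection{Feasible experiments}

An \emph{experiment} $e$ is a finitely supported probability distribution on
$\Delta(\Omega)$. We write $\tau(e)$ for its support, $\sigma(e)$ for its mean,
and
\[
 \avg{e}{g}\coloneqq\sum_{q\in\tau(e)}e(q)\,g(q)
\]
for the average of a function $g$. The sum is finite, so $g$ need not be
measurable. Point masses are called \emph{trivial} experiments. The sender has
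a set $F$ of feasible experiments that includes the trivial ones. Those
available at belief $p$ are $\F(p)\coloneqq\{e\in F:\sigma(e)=p\}$.

\subsection{Sequential persuasions and utilities}

A \emph{sequential persuasion} from $p$ generates beliefs $b_0=p,b_1,\ldots$ as
follows. After $i$ steps it selects an experiment in $\F(b_i)$ as a function of
the history, and $b_{i+1}$ is drawn from that experiment. It runs either for a
fixed finite number of steps or for infinitely many. It \emph{terminates} after
a history if it takes no nontrivial experiment from that history on. Let
$\theta\in\{0,1,\ldots,\infty\}$ be the number of steps until termination.

The receiver's response is summarized by the sender's utility
$v:\Delta(\Omega)\to[\underline V,\overline V]$, which is upper semicontinuous
with $\underline V>0$. We rescale so that $\overline V=1$. The expected utility
of a sequential persuasion $S$ is
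\begin{equation}\label{eq-utility}
 \V(S)\coloneqq\sum_{n\ge0}\E\big[v(b_n)\,\I[\theta=n]\big].
\end{equation}
Let $v_\infty(p)$ be the supremum of $\V$ over infinite sequential persuasions
from $p$, so that $v\le v_\infty\le1$. One that attains the supremum is
\emph{optimal}.

\begin{define}
An infinite sequential persuasion from $\mu$ is \emph{Markov} if it has the
following form. There are disjoint sets $D,Z\subseteq\Delta(\Omega)$ with
$\mu\in D\cup Z$, and for each $p\in D$ a nontrivial $\rho(p)\in\F(p)$ supported
in $D\cup Z$. The sender takes $\rho(p)$ at every $p\in D$, and the trivial
experiment at every $p\in Z$.
\end{define}

\subsection{Explicit stopping}

It is convenient to treat stopping as a move. A \emph{plan} from $p$ either
stops or selects an available experiment after each history. For a plan,
$\theta$ is the number of steps before it stops, and $\V$ is again given by
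\eqref{eq-utility}. We regard a sequential persuasion as the plan that stops
upon termination. Conversely, continuing a plan with trivial experiments after
it stops gives an infinite sequential persuasion with at least the same
utility. So $v_\infty(p)$ is also the supremum of $\V$ over plans from $p$.

A plan $S$ from $p$ either stops at once and earns $v(p)$, or consists of a
first experiment $e\in\F(p)$ and a continuation plan $S^q$ from each
$q\in\tau(e)$. In the second case
\begin{equation}\label{eq-split}
 \V(S)=\sum_{q\in\tau(e)} e(q)\,\V(S^q).
\end{equation}
Taking the supremum over the continuation plans gives
\begin{equation}\label{eq-super}
 \avg{e}{v_\infty}\le v_\infty(p)\qquad\text{for all }e\in\F(p).
\end{equation}
We call $e$ \emph{exact} if equality holds.

\subsection{Assumptions}

The following are Assumptions~1 and~3 of \citet{NST}.

\begin{assume}\label{as-closed}
The experiments in $F$ have uniformly bounded support size, and $F$ is closed
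under weak convergence in the space of Borel probability measures on
$\Delta(\Omega)$.
\end{assume}

That space is compact and metrizable, and $e\mapsto\int g\,de$ is upper
semicontinuous on it whenever $g$ is bounded and upper semicontinuous
\citep{Billingsley}. The mean $\sigma$ is continuous. Hence under
Assumption~\ref{as-closed} the sets $F$ and $\F(p)$ are compact. We never use
the bound on the support size.

\begin{assume}\label{as-tight}
There are finite-step sequential persuasions $S_1,S_2,\ldots$ from $\mu$ with
$\V(S_k)\to v_\infty(\mu)$ whose termination times $\theta_k$ satisfy
\begin{equation}\label{eq-tight}
 \lim_{n\to\infty}\ \sup_k\ \Pr[\theta_k>n]=0.
\end{equation}
\end{assume}

The original wording bounds $\Pr[\theta_k>n]$ only for those $S_k$ that have at
least $n$ steps. This is the same condition, since the probability is zero for
the others.

\section{Certificates of optimality}

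Exact experiments lose no value, but they need not bring the sender any closer
to stopping. Trivial experiments, for example, are exact. We therefore ask for
a measure of progress as well.

\begin{define}
A function $L:\Delta(\Omega)\to[0,\infty]$ is a \emph{certificate} if
$L(\mu)<\infty$ and there is a nonincreasing $d:[0,\infty)\to(0,\infty)$ with
the following property. Whenever $L(p)<\infty$ and $v(p)<v_\infty(p)$, some
exact $e\in\F(p)$ satisfies
\begin{equation}\label{eq-drift}
 \avg{e}{L}\le L(p)-d(L(p)).
\end{equation}
\end{define}

\begin{lemma}\label{lem-verify}
If there is a certificate, then there is an optimal Markov sequential
persuasion from $\mu$.
\end{lemma}

\begin{proof}
Split the set $\{L<\infty\}$ into the part $D$ where $v<v_\infty$ and the part
$Z$ where $v=v_\infty$. For $p\in D$ choose an exact $\rho(p)\in\F(p)$
satisfying \eqref{eq-drift}. That inequality forces $\rho(p)$ to be nontrivial
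and supported in $D\cup Z$. We thus obtain a Markov sequential persuasion $S$,
which terminates on entering $Z$.

Let $a_n\coloneqq\E[L(b_n)]$. By \eqref{eq-drift},
\[
 a_n-a_{n+1}\ge\E\big[d(L(b_n))\,\I[b_n\in D]\big]\ge0.
\]
So $0\le a_n\le L(\mu)$ and $a_n-a_{n+1}\to0$. For every $M>0$,
\[
 \Pr[b_n\in D]\le\Pr[b_n\in D,\ L(b_n)\le M]+\Pr[L(b_n)>M]
 \le\frac{a_n-a_{n+1}}{d(M)}+\frac{L(\mu)}{M}.
\]
Letting $n\to\infty$ and then $M\to\infty$ gives $\Pr[b_n\in D]\to0$. Every
experiment that $S$ takes is exact, so $\E[v_\infty(b_n)]=v_\infty(\mu)$. Since
$v=v_\infty$ on $Z$ and $v_\infty\le1$,
\[
 \V(S)\ge\E\big[v(b_n)\,\I[b_n\in Z]\big]\ge v_\infty(\mu)-\Pr[b_n\in D]
 \longrightarrow v_\infty(\mu).\qedhere
\]
\end{proof}

\section{Cost of delay}

\subsection{Choosing the cost}\label{sec-cost}

Let $S_1,S_2,\ldots$ be any plans whose stopping times satisfy
\eqref{eq-tight}. Choose positive integers $m_1<m_2<\cdots$ with
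$\sup_k\Pr[\theta_k>m_j]\le2^{-j}$, and put
\[
 c(n)\coloneqq1-2^{-n}+\big|\{j\ge1:m_j<n\}\big|,\qquad c(\infty)\coloneqq\infty.
\]
Then $c(0)=0$, $c(n)-c(n-1)\ge2^{-n}$ and $c(n)\to\infty$. Define the
\emph{cost} of a plan $S$ by $\C(S)\coloneqq\E[c(\theta)]$. By construction,
\begin{equation}\label{eq-two}
 \C(S_k)\le1+\sum_{j\ge1}\Pr[\theta_k>m_j]\le2\qquad\text{for all }k.
\end{equation}
Restarting the clock after the first step saves a definite amount of cost.

\begin{lemma}\label{lem-save}
There is a nonincreasing $d:[0,\infty)\to(0,1)$ such that, for all $x\ge0$,
every plan $S$ with a first experiment $e$ and with $\C(S)\le x+1$ satisfies
\[
 \sum_{q\in\tau(e)} e(q)\,\C(S^q)\le\C(S)-d(x).
\]
\end{lemma}

\begin{proof}
Let $m$ be the least integer with $c(m)\ge2(x+1)$, and set
$d(x)\coloneqq2^{-m-1}$. The cost is finite, so $1\le\theta<\infty$ almost
surely, and Markov's inequality gives $\Pr[\theta\le m]\ge\frac12$. Hence
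\[
 \C(S)-\sum_{q\in\tau(e)} e(q)\,\C(S^q)=\E[c(\theta)-c(\theta-1)]
 \ge\E[2^{-\theta}]\ge d(x).\qedhere
\]
\end{proof}

\subsection{Letting its weight vanish}

For $t>0$, consider a sender who gives weight $t$ to utility and weight $1$ to
cost. With $S$ ranging over the plans from $p$, define
\begin{align*}
 U_t(p)&\coloneqq\sup_S\big\{t\V(S)-\C(S)\big\},\\
 L_t(p)&\coloneqq t\,v_\infty(p)-U_t(p)
 =\inf_S\big\{t\big(v_\infty(p)-\V(S)\big)+\C(S)\big\}.
\end{align*}
Stopping at once is free, so $0\le U_t\le t$. The last expression shows that
$L_t$ is nonnegative and nondecreasing in $t$. Let
\[
 L(p)\coloneqq\lim_{t\to\infty}L_t(p)\in[0,\infty].
\]

The function $v_\infty$ can fail to be upper semicontinuous even when $F$ is
closed \citep[Section~5.3]{NST}. The cost removes this difficulty, because it
makes $U_t$ a uniform limit of finite-horizon values.
Appendix~\ref{app-usc} has the details.

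\begin{lemma}\label{lem-usc}
Under Assumption~\ref{as-closed}, $U_t$ is upper semicontinuous for every $t>0$.
\end{lemma}

The next lemma is the main step.

\begin{lemma}\label{lem-step}
Suppose that Assumptions~\ref{as-closed} and~\ref{as-tight} hold, and that $c$
is built from the sequence in Assumption~\ref{as-tight}. Then $L$ is a
certificate.
\end{lemma}

\begin{proof}
Since $\V(S_k)\to v_\infty(\mu)$, \eqref{eq-two} gives $L_t(\mu)\le2$ for every
$t$. So $L(\mu)\le2$.

Take $d$ from Lemma~\ref{lem-save}, and fix $p$ with $x\coloneqq L(p)<\infty$
and $v(p)<v_\infty(p)$. For each integer $k\ge1$ we have $L_k(p)\le x$, so some
plan $R_k$ from $p$ satisfies
\[
 k\big(v_\infty(p)-\V(R_k)\big)+\C(R_k)\le x+1/k.
\]
Both terms on the left are nonnegative. Thus $\C(R_k)\le x+1/k$ and
$\V(R_k)\to v_\infty(p)>v(p)$. In particular, for large $k$ the plan $R_k$ does
not stop at once, and so has a first experiment $e_k$. Since $\F(p)$ is
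compact, $e_k\to e\in\F(p)$ along a subsequence.

Fix $t>0$. By the definition of $U_t$, then \eqref{eq-split} and
Lemma~\ref{lem-save},
\[
 \avg{e_k}{U_t}\ge\sum_{q\in\tau(e_k)} e_k(q)\big(t\V(R_k^q)-\C(R_k^q)\big)
 \ge t\V(R_k)-x-1/k+d(x).
\]
As $U_t$ is bounded and upper semicontinuous, passing to the limit along the
subsequence gives $\avg{e}{U_t}\ge t\,v_\infty(p)-x+d(x)$. Substituting
$U_t=t\,v_\infty-L_t$, we obtain
\begin{equation}\label{eq-key}
 t\big(v_\infty(p)-\avg{e}{v_\infty}\big)+\avg{e}{L_t}\le x-d(x).
\end{equation}
Here $e$ does not depend on $t$, and both terms on the left are nonnegative,
the first by \eqref{eq-super}. Let $t\to\infty$. The first term stays bounded,
so $e$ is exact. The second term tends to $\avg{e}{L}$, so $e$ satisfies
\eqref{eq-drift}.
\end{proof}

\section{Existence of optimal Markov sequential persuasions}

\begin{theorem}[{\citealp[Theorem~3]{NST}}]\label{thm-main}
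Let $v$ be upper semicontinuous with $0<\underline V\le v\le\overline V$, and
let $F$ satisfy Assumption~\ref{as-closed}. The following are equivalent:
\begin{enumerate}
\item Assumption~\ref{as-tight} holds.
\item Some infinite sequential persuasion from $\mu$ is optimal.
\item Some Markov sequential persuasion from $\mu$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (3): Lemma~\ref{lem-step} provides a certificate, and
Lemma~\ref{lem-verify} applies.

\noindent
(3) $\Rightarrow$ (2): A Markov sequential persuasion is infinite by definition.

\noindent
(2) $\Rightarrow$ (1): Let $S$ be optimal, with termination time $\theta$, and
let $S_k$ consist of its first $k$ steps. Then
\[
 v_\infty(\mu)\ge\V(S_k)\ge
 \sum_{n\le k}\E\big[v(b_n)\,\I[\theta=n]\big]+\underline V\,\Pr[\theta>k].
\]
The sum tends to $\V(S)=v_\infty(\mu)$. Therefore $\V(S_k)\to v_\infty(\mu)$
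and $\Pr[\theta>k]\to0$. Each $S_k$ terminates no later than $S$, so
\eqref{eq-tight} holds.
\end{proof}

Closedness was needed only to pass to a limit of nearly optimal first
experiments. If an optimum is given, no limit is required, and
Lemmas~\ref{lem-verify} and~\ref{lem-save} alone yield the following
supplement. It is proved in Appendix~\ref{app-any}.

\begin{theorem}\label{thm-any}
Let $F$ be any set of finitely supported experiments that includes the trivial
ones, and let $v$ be any function with $0<\underline V\le v\le\overline V$. If
some infinite sequential persuasion from $\mu$ is optimal, then so is some
Markov sequential persuasion from $\mu$.
\end{theorem}

\appendix

\section{Proof of Lemma \ref{lem-usc}}\label{app-usc}

\begin{proof}
For a bounded upper semicontinuous $g$, let
$Pg(p)\coloneqq\max_{e\in\F(p)}\avg{e}{g}$. The maximum exists because $\F(p)$
is nonempty and compact. The function $Pg$ is bounded. It is upper
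semicontinuous because, for every real $a$,
\[
 \{p:Pg(p)\ge a\}=\sigma\big(\{e\in F:\avg{e}{g}\ge a\}\big)
\]
is a continuous image of a compact set.

For $n\ge1$, define $U_{t,n}$ like $U_t$, but using only plans with
$\theta\le n$. By backward induction $U_{t,n}=g_0$, where
\[
 g_n=tv-c(n),\qquad g_i=\max\{tv-c(i),\ Pg_{i+1}\}\quad(0\le i<n).
\]
So $U_{t,n}$ is upper semicontinuous.

Since stopping at once is allowed, the supremum defining $U_t$ may be
restricted to plans with $t\V(S)-\C(S)\ge0$. Such a plan has $\C(S)\le t$, and
hence $\Pr[\theta>n]\le t/c(n)$. Forcing it to stop by step $n$ does not raise
its cost, and lowers its utility by at most $\Pr[\theta>n]$. Therefore
\[
 0\le U_t-U_{t,n}\le t^2/c(n).
\]
As $c(n)\to\infty$, $U_t$ is a uniform limit of upper semicontinuous functions,
and so is upper semicontinuous.
\end{proof}

\section{Proof of Theorem \ref{thm-any}}\label{app-any}

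\begin{proof}
Neither closedness nor semicontinuity was used in Lemma~\ref{lem-verify}, in
Section~\ref{sec-cost}, or in the implication (2) $\Rightarrow$ (1) of
Theorem~\ref{thm-main}. Let $S$ be optimal. The proof of that implication gives
$\Pr[\theta>n]\to0$, so we may build $c$ and $d$ from the constant sequence
$S,S,\ldots$ With $\inf\emptyset=\infty$, put
\[
 L^*(p)\coloneqq\inf\{\C(R):R\text{ is a plan from $p$ with }\V(R)=v_\infty(p)\}.
\]
Then $L^*(\mu)\le2$ by \eqref{eq-two}.

Suppose that $x\coloneqq L^*(p)<\infty$ and $v(p)<v_\infty(p)$. Choose a plan
$R$ from $p$ with $\V(R)=v_\infty(p)$ and $\C(R)\le x+d(x)/2$. It cannot stop
at once, so it has a first experiment $e$. By \eqref{eq-split} and
\eqref{eq-super},
\[
 v_\infty(p)=\sum_{q\in\tau(e)} e(q)\,\V(R^q)\le\avg{e}{v_\infty}\le v_\infty(p).
\]
Hence $e$ is exact and $\V(R^q)=v_\infty(q)$ for every $q\in\tau(e)$.
Lemma~\ref{lem-save} now gives
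\[
 \avg{e}{L^*}\le\sum_{q\in\tau(e)} e(q)\,\C(R^q)\le\C(R)-d(x)\le x-d(x)/2.
\]
So $L^*$ is a certificate, with $d/2$ in place of $d$, and
Lemma~\ref{lem-verify} applies.
\end{proof}

\end{document}
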